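# A MEAN ERGODIC THEOREM FOR THE PROJECTION ALGORITHM FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

We study the classical projection algorithm, with step sizes in $\ell^2\setminus\ell^1$, for a solvable variational inequality with a Lipschitz pseudomonotone operator on an arbitrary closed convex subset of a Hilbert space. Neither the iterates nor their usual means need approach a solution. We prove that the means weighted by the lengths of the steps, slightly corrected if the total length is finite, converge weakly to a solution whenever the natural residual is demiclosed at zero. This covers all sequentially weakly continuous operators in the class. We also show that the conclusion can fail without the demiclosedness assumption.

**Keywords:** pseudomonotone variational inequality, projection algorithm, nonlinear ergodic theorem, weak continuity.

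**MSC2020:** 47H25, 47J20, 47J25, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\psi:C\to H$. We seek $x^*\in C$ with
$$\langle\psi(x^*),x-x^*\rangle\ge0,\quad\forall x\in C, \tag{1}$$
and write $S$ for the set of solutions. The basic method for (1) is the projection algorithm
$$x^{k+1}=\mathrm{proj}_C[x^k-\lambda_k\psi(x^k)]. \tag{2}$$

Its iterates converge under strong pseudomonotonicity [11], but they may circle forever even when $\psi$ is monotone. There are two classical remedies.

The first is to add a correcting step, as in the extragradient method. Vuong [14] and Boţ, Csetnek and Vuong [3] analysed such methods for pseudomonotone operators that are sequentially weakly continuous. Yu, Chen and Zhu [15] combined a self-adaptive correcting step with viscosity, and replaced weak continuity by the condition

**(P)** if $u_n\rightharpoonup u$ and $\liminf\|\psi(u_n)\|=0$, then $\psi(u)=0$.

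The second remedy keeps (2) and averages its iterates. Following Baillon's ergodic theorem [1], Bruck [5] proved that the means with weights $\lambda_k$ converge weakly to a solution when $\psi$ is monotone. His proof adds up monotonicity inequalities. Pseudomonotonicity supplies only signs, and the conclusion already fails in the plane (Remark 3.1). The known descriptions of limit sets [7, 9] also rely on nonexpansive flows, which are not available here.

We show that averaging nevertheless works for Lipschitz pseudomonotone operators, if $x^k$ is weighted by $\|x^{k+1}-x^k\|$. Theorem 3.1 assumes solvability and a demiclosedness condition (D), and puts no restriction on $C$ or on the iterates. Condition (D) follows from sequential weak continuity on $C$. It also follows from (P) when $\psi$ is continuous and pseudomonotone on $H$. Theorem 3.2 shows that (D) cannot be omitted. We know of no published ergodic theorem for (2) in this class.

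The proof has two main parts. First, the arc-length centroid of every compact recurrent orbit of the projected flow is a solution. Second, almost every weak limit of the path of the iterates is such an orbit or a solution, although the iterates need not have any norm cluster point. Throughout, we compare orbits after a change of time, an idea that goes back to Borg [2] and Hartman and Olech [10].

## 2. Preliminaries

We assume throughout that $S\neq\emptyset$ and that $\psi$ is Lipschitz and pseudomonotone on $C$, that is,
$$\langle\psi(y),x-y\rangle\ge0\ \Rightarrow\ \langle\psi(x),x-y\rangle\ge0,\quad\forall x,y\in C.$$
Put $\mathrm{res}(x)=\|x-\mathrm{proj}_C[x-\psi(x)]\|$. It is standard that
$$\|x-\mathrm{proj}_C[x-\lambda\psi(x)]\|\ge\lambda\,\mathrm{res}(x),\qquad0<\lambda\le1. \tag{3}$$

**Lemma 2.1** ([6]). *A point $p\in C$ belongs to $S$ if and only if $\langle\psi(x),x-p\rangle\ge0$ for all $x\in C$. In particular, $S$ is closed and convex.*

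A *trajectory* is a locally Lipschitz curve $x$ in $C$ such that, at almost every time,
$$\langle\dot x,x-z\rangle\le-\langle\psi(x),x-z\rangle,\quad\forall z\in C. \tag{4}$$
This is the evolution equation of a maximal monotone operator with a Lipschitz perturbation. So exactly one trajectory $t\mapsto\Phi_tx$, $t\geq0$, starts at each $x\in C$, and $\Phi$ is a continuous semiflow [4, Chapter III]. Its rest points form $S$, and the distance to any solution is nonincreasing along trajectories.

Taking $z=x(t\pm h)$ in (4), and noting that $x=\mathrm{proj}_C[x-\psi(x)-\dot x]$, we get
$$\|\dot x\|^2=-\langle\psi(x),\dot x\rangle,\qquad \mathrm{res}(x)\le\|\dot x\|\le\|\psi(x)\|. \tag{5}$$
When initial points converge, the velocities converge weakly in $L^2(0,T;H)$. By (5) their norms converge, so they converge strongly.

A *reparametrized trajectory* is a trajectory composed with an increasing homeomorphism of intervals. A *minimal set* is a nonempty compact forward invariant set that contains no smaller one. Each of its points lies on a trajectory in it that is defined on $\mathbb R$ and is dense in both time directions. A continuous function that is nonincreasing along trajectories is constant on each minimal set.

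**Lemma 2.2.** *Let $w\in C\setminus S$. There are $\delta>0$ and $\kappa\ge1$ with the following property. On every piece of trajectory in the ball $B(w,2\delta)$, the function $\langle\psi(w),\cdot\rangle$ strictly decreases, and the duration and the length are at most $\kappa$ times the distance between the endpoints.*

*Proof.* By (5), near $w$ the speed is bounded and $-\langle\psi(w),\dot x\rangle\ge\mathrm{res}(w)^2/2$. □

Fix a free ultrafilter on $\mathbb N$. Let $\tilde H\supset H$ be the corresponding ultrapower, the Hilbert space of bounded sequences modulo those tending to zero along the ultrafilter. The orthogonal projection $P_H:\tilde H\to H$ sends a sequence to its weak limit. Bounded sequences in $C$ define a closed convex set $\tilde C$, on which $\psi$ induces a Lipschitz map, still written $\psi$. Trajectories in $\tilde C$ are defined by (4). They satisfy (5) and include the trajectories in $C$.

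**Lemma 2.3.** *Consider two or three reparametrized trajectories in $\tilde C$, with a parameter value on each. These values can be moved along a continuous path that leaves every compact subset of the interior of the parameter domain, in either of two ways:*

- *(forward) all parameters are nondecreasing and all mutual distances are nonincreasing;*
- *(backward) all parameters are nonincreasing and all mutual distances are nondecreasing.*

*Proof.* We treat three curves; the case of two is easier. For points $x_1,x_2,x_3$, put $a_{ij}=\langle\psi(x_i),x_i-x_j\rangle$. We claim that some probability vector $\alpha$ satisfies
$$\alpha_ia_{ij}+\alpha_ja_{ji}\ge0\quad\text{for all }i<j. \tag{6}$$
By compactness of the simplex, it suffices to treat points of $C$.

Any three positive weights $w_{ij}$ are proportional to $\mu_i\mu_j$ for some positive probability vector $\mu$. Put $z=\sum\mu_ix_i$. For some $i$ we have $\langle\psi(z),x_i-z\rangle\ge0$, and hence $\sum_j\mu_ja_{ij}\ge0$. Thus the $w$-weighted sum of the left sides of (6) is nonnegative when $\alpha$ is the $i$th vertex. The minimax theorem gives (6).

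The set $\mathcal A$ of such $\alpha$ is convex and compact, and has closed graph as a function of the three times. So the inclusions $\dot s\in\pm\mathcal A(s)$ in $\mathbb R^3$ have solutions. By (4) and (6), their maximal solutions are the required paths. □

The next lemma gives an approximate coupling that depends continuously on its initial data.

**Lemma 2.4.** *Let $X:\mathbb R\to\Omega$ be a trajectory in a minimal set, let $K\subset C$ be compact, and let $T>0$. For $z_0\in K$ and $s_0\in\mathbb R$, put $z(t)=\Phi_tz_0$ and solve*
$$\dot s=n\langle\psi(X(s)),X(s)-z\rangle_+,\qquad s(0)=s_0.$$
*Then, uniformly in $z_0$ and $s_0$,*
$$\|z(T)-X(s(T))\|\le\|z_0-X(s_0)\|+o(1)\quad\text{as }n\to\infty.$$
*Consequently, both the least and the greatest distance to $\Omega$ are nonincreasing along trajectories.*

*Proof.* By (4), the derivative of $\frac12\|z-X(s)\|^2$ is at most
$$-\langle\psi(z),z-X\rangle-n\langle\psi(X),X-z\rangle_+^2.$$
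By pseudomonotonicity, the positive part of this expression decreases to zero pointwise. By Dini's theorem, it does so uniformly on compact sets.

For the least distance, let $X(s_0)$ be a nearest point to $z_0$. For the greatest, let $X(0)$ be a farthest point from $z(T)$, and choose $s_0$ with $s(T)=0$ by the intermediate value theorem. □

## 3. Main results

**Algorithm 3.1.** Choose $x^0\in C$, numbers $\lambda_k>0$ and numbers $\varepsilon_k\ge0$. Set $k=0$.

*Step 1.* Compute $x^{k+1}$ by (2).

*Step 2.* Put $a_k=\|x^{k+1}-x^k\|+\varepsilon_k\lambda_k$ and, once the denominator is positive,
$$\bar x^k=\frac{a_0x^0+\dots+a_kx^k}{a_0+\dots+a_k}.$$

*Step 3.* Increase $k$ by one and return to Step 1.

**Remark 3.1.** (i) The term $\varepsilon_k\lambda_k$ serves only to ensure $\sum a_k=\infty$. If $\sum\lambda_k=\infty$, the choice $\varepsilon_k=1/(\lambda_0+\dots+\lambda_k)$ always does so.

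(ii) The weights $\lambda_k$ do not work. On the unit disc of $\mathbb C$, the operator $\psi(x)=(2+\operatorname{Re}x)\,ix$ is pseudomonotone and $S=\{0\}$. Start at $x^0=1$, with $\lambda_k\to0$ and $\sum\lambda_k=\infty$. The iterates go round the unit circle with limiting time density proportional to $1/(2+\cos\theta)$. Their $\lambda_k$-weighted means tend to $\sqrt3-2$.

We shall use the following condition.

**(D)** If $u_n\in C$, $u_n\rightharpoonup u$ and $\mathrm{res}(u_n)\to0$, then $u\in S$.

**Theorem 3.1.** *Let $\psi$ be Lipschitz and pseudomonotone on $C$, let $S\ne\emptyset$, and let (D) hold. Suppose that*

*(c1) $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$;*

*(c2) $\varepsilon_k\to0$ and $\sum a_k=\infty$.*

*Then the means $\bar x^k$ of Algorithm 3.1 converge weakly to a point of $S$.*

### Compact orbits

In this part (D) is not used. Fix a minimal set $\Omega$ that is not a rest point, and let $K$ be its closed convex hull, which is compact. Let $M$ be the set of endpoints $x(0)$ of trajectories $x:(-\infty,0]\to K$. It is compact and contains $\Omega$.

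The limit set at $-\infty$ of such a trajectory contains a minimal set. By Lemma 2.4, the distance from $x(t)$ to that minimal set vanishes identically. So every $y\in M$ lies in a minimal set $\Omega_y\subset M$.

**Lemma 3.1.** *For $y\in M\setminus S$ and $Y(t)=\Phi_ty$, the limit*
$$c(y)=\lim_{T\to\infty}\frac{\int_0^TY\|\dot Y\|\,dt}{\int_0^T\|\dot Y\|\,dt}$$
*exists and depends only on $\Omega_y$. If we put $c(y)=y$ on $M\cap S$, then $c$ is continuous on $M$.*

*Proof.* By Lemma 2.2 and compactness, there are $\tau,\kappa>0$ with $\|\Phi_tz-z\|\ge t/\kappa$ for $z\in\Omega_y$ and $t\le2\tau$. Let $Y'$ be a trajectory starting within $\epsilon$ of $y$. Lemma 2.3 gives a path $(s,t)$ on which $\|Y(s)-Y'(t)\|\le\epsilon$.

At any point $(s_0,t_0)$ of this path, the curves $Y(s_0+\cdot)$ and $Y'(t_0+\cdot)$ differ on $[0,2\tau]$ by $o(1)$ as $\epsilon\to0$. So do their velocities in $L^2$. These errors are uniform because $\Omega_y$ is compact.

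Hence, while $s$ advances by $\tau$, $t$ advances by $\tau+o(1)$. The contributions of these two intervals to the numerator and to the denominator differ by $o(1)$, and each piece of $Y$ has length at least $\tau/\kappa$. So the two quotients, taken at corresponding times, differ by $o(1)$ uniformly.

By Birkhoff's theorem the limit exists at some point of $\Omega_y$. It has the same value along the dense orbit of that point. The comparison above now gives existence and constancy on $\Omega_y$, and continuity at $y$. At a solution, continuity follows from the invariance of balls centred there. □

For $y\in M$, let $A(y)$ be the set of points of $\Omega$ farthest from $y$, and let $R(y)$ be their distance from $y$. By Lemma 2.4, $R$ is constant on $\Omega_y$. Call $y$ *regular* if $A(y)$ is a single point.

**Lemma 3.2.** *If $y\in M$ and $x\in A(y)$, then the segment $[y,x]$ lies in $M$. Regular points are dense in $M$.*

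*Proof.* Fix $0<\nu<1$, write $R=R(y)$, and consider the compact set
$$N=\{(1-\nu)y'+\nu x':\ y'\in\Omega_y,\ x'\in A(y')\}\subset K.$$
We show that $N\subset\Phi_TN$ for every $T>0$. Given $y'$ and $x'$ as above, take trajectories on $\mathbb R$ in $\Omega_y$ and $\Omega$ with $Y(0)=y'$ and $X(0)=x'$.

For $(s_0,t_0)\in\mathbb R^2$, start $z$ at $(1-\nu)Y(t_0)+\nu X(s_0)$, and apply Lemma 2.4 to both $X$ and $Y$. The map $(s_0,t_0)\mapsto(s(T),t(T))$ is continuous and has bounded displacement. By Brouwer's theorem it takes the value $(0,0)$. For such a choice, put $d_n=\|X(s_0)-Y(t_0)\|\le R$. Then
$$\|z(T)-x'\|\le(1-\nu)d_n+o(1),\qquad\|z(T)-y'\|\le\nu d_n+o(1).$$
Since $\|x'-y'\|=R$, we get $d_n\to R$ and $z(T)\to(1-\nu)y'+\nu x'$. By compactness, $N\subset\Phi_TN$.

Iterating this inclusion and letting $T\to0$ gives a backward trajectory in $N$ from each point of $N$. Thus $N\subset M$.

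The map $A$ is upper semicontinuous with compact values on a compact metric space. By Fort's theorem [8], it is continuous at a dense set of points. Let $y$ be one of them, let $x\in A(y)$, and put $y_\nu=(1-\nu)y+\nu x\in M$. The points $x'\in A(y_\nu)$ maximize
$$(1-\nu)\|x'-y\|^2+\nu\|x'-x\|^2$$
over $\Omega$. So their distance from $x$ is at least $\max_{x''\in A(y)}\|x''-x\|$. By continuity, $x$ is a limit of such points as $\nu\to0$. Hence $A(y)=\{x\}$. □

**Lemma 3.3.** *Let $y$ be regular. Then $y\notin S$, and the restriction of $A$ to $\Omega_y$ is a continuous single-valued map $\pi$ onto $\Omega$. Let $Y:[0,\infty)\to\Omega_y$ be a trajectory and $0<\nu<1$. Put $X=\pi\circ Y$ and $Z=(1-\nu)Y+\nu X$.*

*(i) $X(t)=\Phi_{\theta(t)}X(0)$ for an increasing homeomorphism $\theta$ of $[0,\infty)$.*

*(ii) If $Z(0)\notin S$, then $Z(t)=\Phi_{\vartheta(t)}Z(0)$ for a continuous nondecreasing function $\vartheta$.*

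*Proof.* A solution is equidistant from all points of $\Omega$, so $y\notin S$. The least and greatest distances to $\Omega$ are constant on $\Omega_y$ and differ at $y$. So no point of $\Omega_y$ is equidistant from $\Omega$.

Suppose some $y'\in\Omega_y$ has two farthest points at mutual distance $h>0$. Move the three points backward by Lemma 2.3. The parameter of $y'$ must tend to $-\infty$. Otherwise it would converge while another parameter tends to $-\infty$, and its limit point would be equidistant from $\Omega$. Thus $\operatorname{diam}A\ge h$ on a dense subset of $\Omega_y$, hence at $y$, a contradiction.

So $\pi$ is single-valued and continuous. It is onto because the greatest distance to $\Omega_y$ is constant on $\Omega$.

Next move a pair $(X(t),Y(t))$ backward. It remains on the graph of $\pi$. The first parameter cannot move while the second is constant, nor tend to $-\infty$ while the second converges. This gives (i) with $\theta$ continuous and nondecreasing. In particular, $Z$ is Lipschitz in the parameter $t+\theta(t)$.

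For (ii), we first show that for every $\zeta\in C$,
$$\langle\psi(Z),Z-\zeta\rangle>0\text{ on }[t_1,t_2]\quad\Rightarrow\quad\|Z(t_2)-\zeta\|\le\|Z(t_1)-\zeta\|. \tag{7}$$
Suppose this fails. For small $\eta>0$, maximize
$$\nu(1-\nu)\|x-Y(t)\|^2+\eta\|z-\zeta\|^2,\qquad z=(1-\nu)Y(t)+\nu x,$$
over $(x,t)\in\Omega\times[t_1,t_2]$. As $\eta\to0$, the maximizers accumulate only at points $(X(t),t)$ with $t>t_1$.

Put $z'=z+\eta(\zeta-z)\in C$. The gradients of the objective in $x$ and in $Y(t)$ are positive multiples of $x-z'$ and $Y(t)-z'$. At a maximizer, moving either point backward along a trajectory does not increase the objective. By (4) and continuity,
$$\langle\psi(x),z'-x\rangle\ge0,\qquad\langle\psi(Y(t)),z'-Y(t)\rangle\ge0.$$
Apply pseudomonotonicity to both inequalities and average. This gives $\langle\psi(z'),\zeta-z\rangle\ge0$. Letting $\eta\to0$ contradicts the hypothesis of (7).

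Now take a point where $Z\notin S$ and where $Z$ is differentiable in the parameter $t+\theta(t)$. By (7), $\langle\dot Z,\zeta-Z\rangle\ge0$ for every $\zeta\in C$ with $\langle\psi(Z),\zeta-Z\rangle<0$. Such $\zeta$ exist, so Slater's condition gives a multiplier $\beta\ge0$ with
$$\langle\dot Z+\beta\psi(Z),\zeta-Z\rangle\ge0,\quad\forall\zeta\in C.$$
As in (5), $\|\dot Z\|^2=-\beta\langle\psi(Z),\dot Z\rangle$ and $\beta\,\mathrm{res}(Z)\le\|\dot Z\|$. So $\beta$ is measurable and locally bounded, and $Z$ follows $\Phi$ with the clock $\int\beta$. By Lemma 3.2, $Z(0)$ lies in a minimal set, so $Z$ never reaches $S$. This proves (ii).

Finally, suppose $X\equiv x$ on an interval. There $\|x-Y(t)\|$ is maximal over $\Omega\times\Omega_y$. Moving either point backward gives $\langle\psi(x),Y-x\rangle\ge0$ and $\langle\psi(Y),x-Y\rangle\ge0$. By pseudomonotonicity, $\langle\psi(x),Y-x\rangle=0$.

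For $\nu$ near $1$, part (ii) shows that $Z$ runs through a nontrivial piece of trajectory near $x$. On this piece $\langle\psi(x),\cdot\rangle$ is constant, contrary to Lemma 2.2. So $\theta$ is strictly increasing. It is unbounded because $X$ does not converge. □

The next lemma explains why length is the right weight. Write $\ell_Y(t)$ for the length of $Y$ on $[0,t]$, and similarly for other curves.

**Lemma 3.4.** *In the setting of Lemma 3.3, let $U$ be a reparametrized trajectory in $\tilde C$ such that $P_HU=X$ and $\|U-X\|$ is constant. On $(1,\infty)$, $\ell_U$ is a concave function of $\ell_Y$, while $\ell_X$ and $\ell_Z$ are affine functions of $\ell_Y$.*

*Proof.* Put $E(s,t)=R(y)^2-\|X(s)-Y(t)\|^2\geq0$. Then $\|U(s)-Y(t)\|^2+E(s,t)$ is constant. By Lemmas 2.2 and 3.3, there is $\tau\in(0,1/4)$ such that $E>0$ for $0<|s-t|\le\tau$, for every trajectory in $\Omega_y$. By compactness, the closed strips
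$$\Gamma_e=\{(s,t):|s-t|\le\tau,\ E(s,t)\le e\}$$
shrink uniformly to the diagonal as $e\downarrow0$. Each contains a uniform neighbourhood of the diagonal.

For small $e$ and arguments at least $1/2$, define
$$h_e(t)=\operatorname{diam}\{U(s):(s,t)\in\Gamma_e\},\qquad k_e(s)=\operatorname{diam}\{Y(t):(s,t)\in\Gamma_e\}.$$
A backward path of Lemma 2.3 cannot leave $\Gamma_e$. Applying that lemma to $(U,U,Y)$ and to $(U,Y,Y)$ shows that $h_e$ and $k_e$ are nonincreasing.

Choose $T_n\to\infty$ with $Y(T_n)\to Y(0)$. For $e'>e$ we have $k_{e'}(s+T_n)\ge k_e(s)-o(1)$. Hence $k_{e'}(s')\ge k_e(s)$ for all $s,s'$. Letting $e'\downarrow e$ shows that $k_e$ is constant. When $U=X$, the same argument shows that $h_e$ is constant.

Starting from a large $s_0$, define a descending staircase by
$$t_n=\min\{t:(s_n,t)\in\Gamma_e\},\qquad s_{n+1}=\min\{s:(s,t_n)\in\Gamma_e\},$$
and stop when it falls below $1$. We claim that
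$$\|U(s_n)-U(s_{n+1})\|\le h_e(t_n)\le\ell_U(s_n)-\ell_U(s_{n+1}). \tag{8}$$
The first inequality is immediate. For the second, let $t<t_n$. No point $(s,t)\in\Gamma_e$ has $s\ge s_n$, since a backward path from it would contradict the minimality of $t_n$. As $\Gamma_e$ is closed, its section at height $t$ lies in $[s_{n+1}-o(1),s_n]$ when $t\uparrow t_n$. Since $h_e(t_n)\le h_e(t)$, (8) follows. In the same way,
$$\|Y(t_n)-Y(t_{n+1})\|\le k_e\le\ell_Y(t_n)-\ell_Y(t_{n+1}). \tag{9}$$

Let $I\subset(1,s_0)$ be an interval. Sum (8) and (9) over the $n$ with $t_n\in I$, and let $e\to0$. The mesh tends to zero, so the middle sums tend to the lengths of $U$ and $Y$ on $I$. As $h_e/k_e$ is nonincreasing, the ratio of these lengths on $I$ is at least their ratio on any later interval. This is the asserted concavity. For $U=X$ the ratios are equal, so $\ell_X$ is affine in $\ell_Y$.

Now parametrize by $\ell_Y$, so that $X$ has a constant speed $v>0$. At almost every $s$, the derivative $\partial_sE$ vanishes on the diagonal. Hence
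$$\partial_sE(s,t)=-2\langle\dot X(s),Y(s)-Y(t)\rangle.$$
At a common Lebesgue point $t$ of $\dot X$ and $\dot Y$, integration gives
$$E(s,t)=-\langle\dot X(t),\dot Y(t)\rangle(s-t)^2+o((s-t)^2).$$
With $h_e$ computed for $U=X$, this implies
$$-\langle\dot X(t),\dot Y(t)\rangle=\lim_{e\downarrow0}4v^2e/h_e^2,$$
also when the left side is zero. The right side does not depend on $t$. Therefore $\|\dot Z\|$ is constant almost everywhere. □

**Proposition 3.1.** *The centroid $b=c(x)$, $x\in\Omega$, is a solution.*

*Proof.* Fix $p\in S$, and let $y$ minimize $\|y-p\|$ on the nonempty compact set $\{y\in M:c(y)=b\}$. If $y\in S$, then $b=y$ and we are done. Suppose $y\notin S$. Moving $y$ within $\Omega_y$, we may assume $y\neq b$.

The sets $\Omega$ and $\Omega_y$ lie on spheres centred at $p$, and $b$ belongs to the closed convex hull of each. Hence every $x\in A(y)$ satisfies
$$\langle x-p,y-p\rangle\le\langle b-p,y-p\rangle<\|y-p\|^2. \tag{10}$$
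Take regular points $y_n\to y$ whose farthest points $x_n$ converge to some $x\in A(y)$. Fix a small $\nu>0$, and put
$$z=(1-\nu)y+\nu x,\qquad z_n=(1-\nu)y_n+\nu x_n.$$
These points lie in $M$, and (10) gives $\|z-p\|<\|y-p\|$.

For large $n$ we have $z_n\notin S$. The associated curve $Z$ is nonconstant, because $\operatorname{diam}\Omega_{y_n}$ is bounded below and $\nu$ is small. Lemmas 3.3 and 3.4 then give
$$c(z_n)=(1-\nu)c(y_n)+\nu b.$$
By continuity, $c(z)=b$. This contradicts the choice of $y$. □

### Weak limits of the iterates

We now assume the hypotheses of Theorem 3.1. For $z\in C$,
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\lambda_k\langle\psi(x^k),x^k-z\rangle+\lambda_k^2\|\psi(x^k)\|^2. \tag{11}$$
By Lemma 2.1, Lipschitz continuity and (c1), the iterates are bounded and $\|x^k-p\|$ converges for every $p\in S$. Consequently,
$$\langle x^k,p-p'\rangle\text{ converges for all }p,p'\in S. \tag{12}$$
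So at most one weak cluster point of $\{x^k\}$ lies in $S$. Let $p$ be that point if it exists, and any solution otherwise.

Let $u$ be the polygonal path through the iterates, with its $k$th edge traversed in time $a_k$, and put $u=x^0$ at negative times. It is $1$-Lipschitz. A *limit curve* is a pointwise weak limit $w:\mathbb R\to C$ of shifts $u(s_n+\cdot)$ with $s_n\to\infty$.

The same shifts define a $1$-Lipschitz curve $U$ in $\tilde C$. We have $P_HU=w$, and $\|U-p\|$ is constant.

**Lemma 3.5.** *For every limit curve, $\|w-p\|$ is nondecreasing. If it is constant, then either $w\equiv p$, or $w$ is a reparametrized trajectory avoiding $S$ and $U$ is a reparametrized trajectory of unit speed.*

*Proof.* Consider a compact interval on which $w\notin S$. By (D), the residuals of the corresponding iterates are bounded below for large $n$. By (3), the ratios $a_k/\lambda_k$ then lie between two positive constants.

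Reparametrize these pieces of $u$ so that the $k$th edge takes time $\lambda_k$. Write them as $u_n(t)=u(s_n+\sigma_n(t))$. The maps $\sigma_n$ are uniformly bi-Lipschitz. Let $\sigma$ be their limit along the ultrafilter, and put $V=U\circ\sigma$. Summing (11) and passing to the limit shows that $V$ is a trajectory in $\tilde C$.

We have $\sigma'\ge\|\dot V\|$, and $\sigma_n'=\|\dot u_n\|+o(1)$ by (c2). The projection inequality gives
$$\|x^{k+1}-x^k\|^2\le-\lambda_k\langle\psi(x^k),x^{k+1}-x^k\rangle.$$
All the curves involved are uniformly Lipschitz, so the corresponding Stieltjes sums pass to the limit. Using (5), we obtain
$$\int(\sigma')^2\le\lim\int\|\dot u_n\|^2\le-\int\langle\psi(V),\dot V\rangle=\int\|\dot V\|^2.$$
Thus $U$ has unit speed on this interval.

Let $s_0$ be an interior point, and apply the forward coupling to $U(s)$ and $\Phi_tw(s_0)$, starting from $(s_0,0)$. By Pythagoras' theorem, along the coupling path,
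$$\|\Phi_tw(s_0)-w(s)\|^2\le\|w(s)-p\|^2-\|w(s_0)-p\|^2. \tag{13}$$
Since $w(s_0)$ is not a rest point, $s$ leaves $s_0$ immediately. Hence $\|w-p\|$ is nondecreasing wherever $w\notin S$. It vanishes elsewhere, so it is nondecreasing on $\mathbb R$.

Suppose it is a positive constant. Then $w$ avoids $S$, and (13) gives $w(s)=\Phi_tw(s_0)$ along the path. The parameter $s$ cannot stall or remain bounded, since this would produce a rest point on $w$.

It remains to exclude $w\equiv w_0$ on an interval $[s_1,s_2]$. By Lemma 2.1, choose $\zeta\in C$ with $\langle\psi(\zeta),w_0-\zeta\rangle>0$. For small $\eta>0$, the point $\zeta'=(1-\eta)\zeta+\eta U(s_1)$ satisfies $\langle\psi(\zeta'),U-\zeta'\rangle>0$ on $[s_1,s_2]$. Pseudomonotonicity, applied to representing sequences, gives $\langle\psi(U),U-\zeta'\rangle\ge0$. So $\|U-\zeta'\|$ is nonincreasing there. But $\|U-\zeta\|$ is constant, and
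$$\|U-\zeta'\|^2=(1-\eta)\|U-\zeta\|^2+\eta\|U-U(s_1)\|^2+\text{const}.$$
Thus $U$ is constant on $[s_1,s_2]$, contradicting its unit speed. □

Give the $1$-Lipschitz curves in the closed convex hull of the iterates the topology of pointwise weak convergence. This space is compact and metrizable, and the limit curves form a closed shift-invariant subset. The hull is separable, so its weak and norm Borel sets coincide.

**Lemma 3.6.** *Let $\mathbb P$ be a shift-invariant probability measure on limit curves. Almost surely, either $w\equiv p$, or the second alternative of Lemma 3.5 holds and $w|_{[0,\infty)}$ traverses a whole forward orbit in a minimal set.*

*Proof.* We may assume that $\mathbb P$ is ergodic. By invariance and Lemma 3.5, $\|w-p\|$ is almost surely constant. Assume it is positive. By Poincaré recurrence, almost every $w$ returns arbitrarily close to $w(0)$ in norm and does not converge. So it traverses the whole forward orbit of $w(0)$. We must prove that this orbit is relatively compact.

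*Step 1: typical curves.* Choose $w_*\notin S$ in the norm support of the law of $w(0)$, and take $\delta,\kappa$ from Lemma 2.2 at $w_*$. Fix $0<\epsilon\le\delta/(8\kappa)$.

A *return* is a time $m$ with $\|w(m)-w_*\|<\epsilon/2$. A *passage* is an interval that starts at a return $m$ and ends when $\|w-w(m)\|$ first equals $\delta$. By Birkhoff's theorem, there are $\gamma,\Lambda>0$ and a set $G$ of curves, of positive measure, for which $0$ is a return and, for every $m\ge\Lambda$:

- (a) $[0,m]$ contains at least $\gamma m$ nonoverlapping passages;
- (b) $[(1+\gamma\delta/4)m,(1+\gamma\delta/2)m]$ contains a return.

By a *path* we now mean a continuous planar path $(s,t)$ with nondecreasing coordinates. Its *depth* is $\sup\|w(s)-w(t)\|$. By Lemma 2.3, any pair of returns starts a path of depth at most $\epsilon$. Both its coordinates tend to infinity, because there are infinitely many passages. Paths with a common coordinate range can be composed, and their depths at most add.

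*Step 2: if $w\in G$ and $m\ge\Lambda$, no path from $(0,m)$ of depth at most $2\kappa\epsilon$ reaches the diagonal.*

Suppose such a path $P$ ends at $(T,T)$. Then $T\ge m$. Choose $(m,m_1)\in P$. Each passage in $[0,m]$ is matched by $P$ with an interval of duration at least $\delta/2$. By (a),
$$m_1\ge(1+\gamma\delta/2)m.$$
Compose $P$ with its part after $(m,m_1)$. We get a path $P'$ from $(0,m_1)$ to $(T,T)$ of depth at most $4\kappa\epsilon$. Continue $P'$ along the diagonal.

By (b), there is a return $m'\in[(1+\gamma\delta/4)m,m_1]$. Take a path $Q$ from $(0,m')$ of depth at most $\epsilon$, and any passage $[T',T'']$ with $T'\ge T$.

Suppose $Q$ has not met the diagonal by $s=T'$. Then it has met $P'$, and it contains a point $(T',t)$ with $t>T'$. A backward path from $(T',t')$, where $T'\le t'\le t$, must meet $Q$ or $P'$, since these enclose it back to their meeting point. Therefore
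$$\|w(t')-w(T')\|\le4\kappa\epsilon<\delta,\qquad T'\le t'\le t.$$
It follows that $t<T''$. By Lemma 2.2, the length of $w$ on $[T',t]$ is at most $\kappa\|w(t)-w(T')\|\le\kappa\epsilon$. So we may continue from $(T',t)$ horizontally to $(t,t)$ at depth at most $\kappa\epsilon$.

In either case, a path from $(0,m')$ of depth at most $2\kappa\epsilon$ reaches $(T'',T'')$. Repeat the argument with $j$ successive passages. By (a), these can be chosen to end by time $O(j)$. Thus $(1+\gamma\delta/4)^jm=O(j)$, which is impossible.

*Step 3: total boundedness.* For almost every $w$, Birkhoff's theorem gives times $0\le m_0<m_1<\dots$, spaced at least $\Lambda$ apart, such that $w(m_j+\cdot)\in G$ and $m_j\le c_0(j+1)$ for some $c_0$.

Fix $T\ge m_0$. A path of depth at most $\epsilon$ leads from $(m_0,m_j)$ to some $(T,t_j)$. The interval $[m_j,t_j]$ contains at most $2(T-m_0)/\delta$ nonoverlapping passages. By (a), $t_j-m_j$ is therefore bounded in $j$.

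For $i<j$, composition gives a path of depth at most $2\epsilon$ from $(m_i,m_j)$ to $(t_i,t_j)$. If $|t_i-t_j|\le\epsilon$, it could be continued to the diagonal at that depth, contrary to Step 2. So the intervals $[t_j,t_j+\epsilon]$ are disjoint. Consequently,
$$\{s\geq0:\|w(s)-w(T)\|\le2\epsilon\}$$
has lower density at least $\epsilon/c_0$, whatever $T$ is.

Thus $w([m_0,\infty))$ contains at most $c_0/\epsilon$ points at mutual distances greater than $4\epsilon$. Letting $\epsilon\to0$ along a sequence, we conclude that the forward orbit is almost surely relatively compact.

Its limit set contains a minimal set $\Omega$. By Lemma 2.4, the distance to $\Omega$ decreases to zero along the orbit. Recurrence gives $w(0)\in\Omega$. □

*Proof of Theorem 3.1.* Let $b$ be a weak cluster point of $\{\bar x^k\}$. Since the steps tend to zero, $b$ is the weak limit of $T_j^{-1}\int_0^{T_j}u$ for some $T_j\to\infty$. A subsequence of the empirical measures of the shifts $u(s+\cdot)$, $0\le s\le T_j$, converges to a shift-invariant probability measure $\mathbb P$ on limit curves. For every $T>0$,
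$$b=\int\Big(\frac1T\int_0^Tw(s)\,ds\Big)\,d\mathbb P(w). \tag{14}$$

Take a nonconstant $w$ as in Lemma 3.6, with minimal set $\Omega$. By Lemmas 3.2 and 3.3, $w|_{[0,\infty)}$ is a reparametrization of a curve $X=\pi\circ Y$. Also, $\|U-w\|$ is constant. By Lemma 3.4, $\ell_U(s)=s$ is eventually a concave function of $\ell_w(s)$.

So $\ell_w$ is eventually convex, strictly increasing and $1$-Lipschitz. Its slope has a positive limit. The time average of $w$ therefore has the same limit as its arc-length average, and this limit lies in $S$ by Proposition 3.1.

The same is trivially true when $w\equiv p$. Let $T\to\infty$ in (14). Since $S$ is closed and convex, $b\in S$.

Finally, (12) passes to the means, so at most one of their weak cluster points lies in $S$. Hence they converge weakly. □

**Corollary 3.1.** *Let $\psi$ be Lipschitz and pseudomonotone on $C$, let $S\ne\emptyset$, and let (c1) and (c2) hold. The means converge weakly to a solution in each of the following cases:*

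*(i) $\psi$ is sequentially weakly continuous on $C$, as it is whenever $\dim H<\infty$;*

*(ii) $\psi$ is defined, continuous and pseudomonotone on $H$, and satisfies (P).*

*Proof.* We verify (D). Let $u_n\rightharpoonup u$ in $C$ with $\mathrm{res}(u_n)\to0$. The projection inequality gives
$$\liminf\langle\psi(u_n),z-u_n\rangle\ge0,\quad\forall z\in C. \tag{15}$$

(i) Pass to a subsequence with $\langle\psi(u_n),u_n-u\rangle\to\alpha$. At least one of $\langle\psi(u_n),u_n-u_m\rangle$ and $\langle\psi(u_m),u_m-u_n\rangle$ is nonnegative. Both tend to $\alpha$ when $m\to\infty$ and then $n\to\infty$. So $\alpha\ge0$, and (15) gives $\langle\psi(u),z-u\rangle\ge\alpha\ge0$.

(ii) We follow [14, 15]. If $\liminf\|\psi(u_n)\|=0$, apply (P). Otherwise, by (15), there are $z_n\to z$ in $H$ with $\langle\psi(u_n),z_n-u_n\rangle\ge0$. Pseudomonotonicity and continuity give $\langle\psi(z),z-u\rangle\ge0$. Lemma 2.1 applies. □

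### Failure without demiclosedness

**Theorem 3.2.** *Let $\{\lambda_k\}$ satisfy (c1), and let $0\le\varepsilon_k\to0$. There exist a bounded closed convex set $C$ in a separable Hilbert space, a Lipschitz pseudomonotone operator $\psi$ on $C$ with $S\neq\emptyset$, and $x^0\in C$, such that $\sum a_k=\infty$ and no weak cluster point of the means is a solution.*

*Proof.* We start with a noncompact monotone orbit. Once in each turn, we insert a rapid rotation of tiny radius in two new coordinates.

*Step 1: the base orbit.* Regard $H_0=\mathbb C\oplus L^2([-\frac12,\frac12];\mathbb C)$ as a real Hilbert space. Put
$$J(\alpha,f)=(i\alpha,\ \xi\mapsto i\xi f(\xi)),\qquad F=J+I-\mathrm{proj}_{B(0,1)}.$$
The operator $F$ is monotone. With $e=(1,1)/\sqrt2$, the equation $\dot x=-Fx$ has the solution $x(t)=(1+\exp(-t))\exp(-tJ)e$. We have
$$\langle\exp(-tJ)e,e\rangle=\tfrac12\cos t+\frac{\sin(t/2)}t\le0.78,\qquad|t|\ge1.$$
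So the points $q_j=x(2\pi j)$, $j\ge1$, satisfy
$$q_j\rightharpoonup q=(1/\sqrt2,0),\qquad\|x(t)-q_j\|>\tfrac12\ \text{ if }|t-2\pi j|\ge1. \tag{16}$$

*Step 2: a local modification.* Fix $j$ and $0<\epsilon\le10^{-3}$, and let $1+\epsilon\le\|p\|\le2$. On $B(p,\epsilon/2)$, the operator $F$ is strongly monotone with modulus $\epsilon/3$. Also, $\epsilon\le\|Fp\|\le3$. All choices in this step are uniform in $p$.

Let $r$ be small and write $\rho=\|x-p\|$. Let $f(\rho)=4\rho$ up to $\rho=2r$, after which $f$ decreases with slope $-\epsilon/3$ to zero and stays there. Let $\chi_0$ decrease linearly from $1$ to $0$ on $r\le\rho\le2r$, and be constant on either side. Put
$$F_p(x)=Fx+f(\rho)\frac{x-p}{\rho}-\chi_0J(x-p).$$
This changes $F$ by at most $10r$, within a ball of radius $O(r)$ contained in $B(p,\epsilon/2)$. The last term is $3$-Lipschitz. Hence $F_p$ is monotone, and is $1$-strongly monotone on $B(p,2r)$. On $B(p,r)$ the skew part cancels, so $F_p=\nabla\phi$ there for a convex function $\phi$.

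Choose radial $(10/r)$-Lipschitz functions $\zeta,\chi$ with values in $[0,1]$ such that:

- $\zeta=1$ for $\rho\le0.5r$, and $\zeta=0$ for $\rho\ge0.6r$;
- $\chi=1$ for $0.4r\le\rho\le0.7r$, and $\chi=0$ for $\rho\notin(0.3r,0.8r)$.

Put $v=80j/r$ and $\kappa=(10v/r)^2$. For $w$ in the disc $D=\{w\in\mathbb C:|w|\le2\delta\}$, define
$$b(x,w)=(\kappa\chi^2+i\zeta v/\delta)\,w.$$
We claim that $(F_p,b)$ is monotone on $H_0\times D$ when $\delta$ is small.

Write $\Delta$ for differences between $(x,w)$ and $(x',w')$, and let $\mu$ be the length of $[x,x']\cap B(p,r)$. Since $\langle\Delta F_p,\Delta x\rangle\ge\mu\|\Delta x\|$, it suffices to prove
$$\mu\|\Delta x\|+\langle\Delta b,\Delta w\rangle\ge0. \tag{17}$$
We may assume that one point has $\rho<0.8r$. If $\|\Delta x\|\ge r/10$, the first term is at least $r^2/100$ and the second is $O(\delta)$. Otherwise $\mu=\|\Delta x\|$, and there are two cases.

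If $\Delta\zeta=0$, the second term equals
$$\kappa|\Delta(\chi w)|^2-\kappa(\Delta\chi)^2\langle w,w'\rangle\ge-O(\delta^2)\|\Delta x\|^2.$$
If $\Delta\zeta\ne0$, then $\chi=1$ at both points, and the second term is at least
$$\kappa|\Delta w|^2-(20v/r)\|\Delta x\||\Delta w|\ge-\|\Delta x\|^2.$$
This proves (17).

Now switch $b$ on across the level sets of $\phi$. On $B(p,r)$, put
$$\sigma(x)=\min\{1,\ 20(\phi(p)-\phi(x))_+/(\epsilon r)\}.$$
The operator $G=(F_p,\sigma b)$ is Lipschitz, and we claim that it is pseudomonotone. For every constant $\theta\in[0,1]$, the operator $G_\theta=(F_p,\theta b)$ is monotone. So only pairs $z=(x,w)$, $z'=(x',w')$ with $x,x'\in B(p,r)$ and $\sigma(x)<\sigma(x')$ need checking.

For such a pair, $\phi(x)>\phi(x')$, so $\langle G_0(z),z-z'\rangle>0$. If $\langle G(z),z-z'\rangle\le0$, affine dependence on $\theta$ gives $\langle G_{\sigma(x')}(z),z-z'\rangle<0$. Monotonicity then gives $\langle G(z'),z'-z\rangle>0$. This proves pseudomonotonicity for both orderings of the pair.

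Consider $\dot z=-G(z)$, started with $w=\delta$ and with a point $x$ that the flow of $F$ carries to $p$ in time $1/200$. The modification of $F$ displaces $x$ by $O(r^2)$. So, for small $r$, it crosses $B(p,r)$ almost along a diameter.

Until it reaches $B(p,r/10)$, we have $\sigma=0$ and $w=\delta$. Before it leaves $B(p,r/5)$, it spends time at least $r/40$ with $\sigma=\zeta=1$ and $\chi=0$. During this time $w$ rotates at speed $v$. The solution therefore has length at least $2j$.

*Step 3: assembly.* We insert these modifications at points $p_j$ near $q_j$, with discs $D_j$ of radius $2\delta_j\le2^{-j}$. Put
$$C=B(0,3)\times\prod_jD_j\subset H_0\oplus\ell^2(\mathbb C),\qquad G=(F',(\sigma_jb_j)_j),$$
where $F'$ includes all the modifications of $F$, and balls are closed.

By (17), $G$ becomes monotone if every switch is replaced by a constant in $[0,1]$. At two given points, this replacement can be made without changing $G$, unless both lie over the same ball $B(p_j,r_j)$. That case was treated in Step 2. Thus $G$ is pseudomonotone.

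Fix a small $\gamma>0$. Let $g(x)$ equal $\eta_j\in(0,\gamma]$ on $B(q_j,1/10)$ and equal $\gamma$ outside all the balls $B_j=B(q_j,1/5)$, with linear radial interpolation. Put $\psi=gG$. This operator is pseudomonotone and vanishes at $0$. It is Lipschitz if each $\eta_j$ is small enough in terms of the $j$th modification.

Start at $(2e,(\delta_j)_j)$, and now write $x^k$ for the $H_0$-component of the iterates. With $h_k=\lambda_kg(x^k)$ and $t_k=\sum_{i<k}h_i$, these are Euler iterates for $F'$. The flow of $F$ is nonexpansive. So each step increases the error $\|x^k-x(t_k)\|$ by at most
$$O(h_k^2)+h_k\|F'(x^k)-Fx^k\|.$$
Require $r_j\le\gamma2^{-j}$. For small $\gamma$, induction and (16) give $\|x^k-x(t_k)\|\le1/100$. In particular, the projection onto $B(0,3)$ is inactive.

We choose the data recursively. The iterates up to the first one in $B_j$ depend only on earlier choices. Outside the modifications,
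$$\|x^{k+1}\|-1\ge(1-h_k)(\|x^k\|-1).$$
Inside them, small $\eta_j$ keeps the next iterate outside the unit ball. So we can fix $\epsilon\le10^{-3}$, independently of $\eta_j$, such that the unmodified motion stays outside $B(0,1+\epsilon)$ for the next three units of time.

Choose $r_j$ and $\delta_j$ by Step 2. Then choose $\eta_j$ so small that the Lipschitz requirement holds, and that the Euler polygon for the solution at the end of Step 2 has length at least $j$.

Finally, take the first unmodified iterate within $1/20$ of $q_j$, and let $p_j$ be its image under the flow of $F$ at time $1/200$. During this visit, the argument of the first complex coordinate moves monotonically. So the modification at $p_j$ contains no earlier iterate, and the recursion is consistent.

The visit to $B_j$ carries weight at least $j$. Outside these balls we have $a_k=O(h_k)$, so the weight there is $O(1)$ per turn. Thus $\sum a_k=\infty$, and the proportion of weight outside the balls tends to zero.

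By (16), every weak cluster point $(\bar x,\bar w)$ of the means satisfies $\|\bar x-q\|\le1/5$. Hence $\|\bar x\|<1$ and $F'(\bar x)=J\bar x\ne0$. Since $\bar x$ is interior to $B(0,3)$, this point is not a solution. □

## 4. Conclusion

For solvable Lipschitz pseudomonotone variational inequalities, the projection algorithm with steps in $\ell^2\setminus\ell^1$ obeys a mean ergodic theorem when time is measured by distance travelled. The theorem holds on every closed convex subset of a Hilbert space under (D), and can fail without (D). The convergence obtained is weak, and we give no rate.
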